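# Safe Slice Orders for Tensor Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frontal slice descent solves a t-product system $\mathcal A*\mathcal X=\mathcal B$ by reading one frontal slice of $\mathcal A$ per iteration. We ask which reading orders are *safe*, meaning that one learning rate works for all tensors with slices of bounded norm, however ill-conditioned. We answer this for all stationary ergodic orders: an order is safe if and only if it is a Markov chain on the slices with a doubly stochastic transition matrix. For these orders we prove linear convergence with no orthogonality or rank assumption on individual slices. For every other order, including random reshuffling, and for every learning rate, some uniquely solvable consistent system makes the iterates diverge exponentially with probability one. For uniform sampling with replacement from $n$ slices, the exact worst-case mean-square threshold is $2/n$.

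## 1. Introduction

Many operators on images and videos are naturally stored as third-order tensors. Inverting them leads to a system

$$\mathcal A*\mathcal X=\mathcal B,\tag{1}$$

where $\mathcal A\in\mathbb R^{n_1\times n_2\times n}$, $\mathcal X\in\mathbb R^{n_2\times n_3\times n}$, $\mathcal B\in\mathbb R^{n_1\times n_3\times n}$, and $*$ is the t-product [2]. When $\mathcal A$ is too large to load, a solver must read it in pieces. Luo and Ma [1] introduced *frontal slice descent* (FSD), whose pieces are the frontal slices. One frontal slice generally determines no entry of the residual, so FSD assembles its residual from products computed at different past times.

The user must choose the order in which slices are read. The choices discussed in [1] include a cyclic order and random sampling with or without replacement. For gradient descent, the admissible learning rates depend only on the norm of the operator. It is natural to ask which orders preserve this property:

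*For which slice orders can the learning rate of FSD be chosen from the sizes of the slices alone?*

One might expect that reading all slices equally often, with bounded gaps, is enough. It is not, and bounded gaps are not necessary either. The deciding condition is the Markov property. Our contributions are as follows.

1. Every irreducible doubly stochastic Markov order admits such a learning rate. With it, the error bound contracts over $n$ iterations like one gradient step with the same learning rate, up to an absolute constant in the exponent.
2. No other stationary ergodic order admits one. Divergence occurs already for tensors whose slices are mutually orthogonal apart from two entries.
3. We find the exact worst-case threshold for sampling with replacement. For sampling without replacement, we give a tensor with three nonzero entries whose critical learning rate is asymptotically $16$ times its smallest singular value.

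**Organization.** Section 2 gives background, and Section 3 defines FSD for a general order. Section 4 states the main results. Section 5 works out the reshuffling example, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Background

**Notation.** We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$. The frontal slices of $\mathcal A$ are the matrices $A_1,\dots,A_n$. The padded slice $\tilde{\mathcal A}_i$ agrees with $\mathcal A$ in slice $i$ and vanishes elsewhere. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $M^*$ is the conjugate transpose, $x[k]$ is a coordinate of $x$, and $\mathbf 1$ is the all-ones vector. Throughout, a *system* is a consistent system (1) with a unique solution $\mathcal X_*$.

### 2.1. The Tensor t-product

Let $\Pi$ be the $n\times n$ cyclic shift matrix, and let $\operatorname{unfold}$ stack the frontal slices vertically. The t-product and the transpose are determined by

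$$\operatorname{bcirc}(\mathcal A)=\sum_{i=1}^n\Pi^{i-1}\otimes A_i,\qquad \operatorname{unfold}(\mathcal A*\mathcal X)=\operatorname{bcirc}(\mathcal A)\operatorname{unfold}(\mathcal X),$$

and $\operatorname{bcirc}(\mathcal A^T)=\operatorname{bcirc}(\mathcal A)^T$. We put

$$\ell=\max_i\|A_i\|,\qquad \sigma=\sigma_{\min}(\operatorname{bcirc}(\mathcal A)).$$

Uniqueness of the solution means that $n_1\ge n_2$ and $\sigma>0$.

### 2.2. Related Works

Solvers that read row or column slices have a substantial theory; see [3, 4, 5] and the recent work [6]. They use exact residual information.

The closest earlier result is the convergence theorem of Luo and Ma [1]. It covers cyclic FSD with learning rate $\alpha$ when

$$\max_i\|I-\alpha A_i^TA_i\|+\alpha(n-1)\max_{i\ne j}\|A_i^TA_j\|<1.\tag{2}$$

This requires nearly orthogonal slices, each of full column rank. They remark that their argument extends to sampling without replacement, and they leave sampling with replacement open. We know of no later published analysis of FSD.

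Stale information also drives the incremental aggregated gradient method [7] and the stochastic average gradient method [8]. Even [9] analyzes the latter under Markov sampling in terms of hitting times. Zhu, Heath and Mitra [10] show that the former converges for strongly convex sums of $L$-smooth functions with step size $1/(16L\tau)$, under *any* order with delays at most $\tau$. Our results show that FSD has no such guarantee.

For stochastic gradient descent, reshuffling is often provably better than sampling with replacement [11, 12], although the comparison can reverse at large step sizes [13]. For FSD, reshuffling fails at arbitrarily small learning rates. Finally, Chazan and Miranker [14] characterized the matrices for which an asynchronous linear iteration converges under all schedules. We characterize the schedules under which an iteration converges for all data.

Our proofs borrow several standard ideas. The convergence proof uses a Poisson-equation corrector from stochastic approximation [15] and an analytic deformation in the spirit of Stein interpolation [16]. The divergence proof builds a delayed averaging process [17] that drifts like a ratchet [18]. Lemma 8 ends with an argument akin to the lumpability criterion for Markov chains [19].

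## 3. Frontal Slice Descent under a General Schedule

**Definition 1.** A *schedule* is a stationary ergodic sequence $(i_t)_{t\in\mathbb Z}$ in $[n]$ that takes every value with positive probability.

Let $\tau_j(t)=\max\{u\le t:i_u=j\}$ be the last time at which slice $j$ was read. It is almost surely finite. FSD sets $\mathcal X(t)=0$ for $t\le0$ and, for $t\ge0$, computes

$$\mathcal R(t+1)=\mathcal B-\sum_{j=1}^n\tilde{\mathcal A}_j*\mathcal X(\tau_j(t)),\qquad 
\mathcal X(t+1)=\mathcal X(t)+\alpha\,\tilde{\mathcal A}_{i_t}^T*\mathcal R(t+1).\tag{3}$$

Only the summand $j=i_t$ changes at time $t$, so each iteration reads one slice. This is the update of the randomized algorithm in [1], and it is the residual formula used in the analysis of the cyclic algorithm there.

**Definition 2.** A schedule is *safe* if there is an $\alpha>0$ such that $\mathcal X(t)\to\mathcal X_*$ almost surely for every system with $n$ frontal slices and $\ell\le1$.

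By rescaling, all learning rates up to $\alpha/\ell^2$ then work for a general system.

### 3.1. Variations of the Schedule

**Markov schedules.** Here $\mathbb P(i_{t+1}=j\mid i_t,i_{t-1},\dots)=P_{i_tj}$ for an irreducible stochastic matrix $P$. The slices are equally frequent exactly when $P$ is doubly stochastic. In that case, let $h$ be one plus the largest expected time to reach one state from another, under either $P$ or $P^T$. The cyclic order has $h=n$, and uniform sampling with replacement has $h=n+1$.

**Epoch-based schedules.** Random reshuffling draws an independent uniform permutation for each epoch of $n$ iterations. Periodic orders repeat a fixed word. Both become schedules once the starting phase is chosen uniformly. Each phase has positive probability, so almost sure statements also hold when the algorithm starts at the beginning of an epoch.

### 3.2. Matrix Form

Put $F_i=\sqrt\alpha\,\Pi^{i-1}\otimes A_i$ and $F=\sum_iF_i$. Then $\|F_i\|^2\le\alpha\ell^2$ and $\sigma_{\min}(F)^2=\alpha\sigma^2$. Let $x_t$ be a column of $\operatorname{unfold}(\mathcal X(t)-\mathcal X_*)$, and let $y_{j,t}=x_{\tau_j(t-1)}$ be the copy stored for slice $j$. Then (3) becomes

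$$y_{i_t,t+1}=x_t,\qquad x_{t+1}=x_t-F_{i_t}^*s_{t+1},\qquad s_t:=\sum_jF_jy_{j,t}.\tag{4}$$

The other stored copies are unchanged, and $y_{j,0}=x_0$ for all $j$.

If $n_3=1$ and all frontal slices of $\mathcal X_*$ are equal, then the same holds for every error tensor. Writing $x_t\in\mathbb R^{n_2}$ for the common slice of the error, we get

$$x_{t+1}=x_t-\alpha A_{i_t}^T\sum_jA_jx_{\tau_j(t)}.\tag{5}$$

## 4. Convergence Analysis

Our main result says that the safe schedules are exactly the doubly stochastic Markov chains.

**Theorem 1 (Classification of safe schedules).** *There are absolute constants $c_0,c_1,C_1>0$ such that the following holds for every schedule.*

*(a) Suppose that the schedule is a Markov chain with a doubly stochastic transition matrix. For every system and every $\alpha>0$ with $\alpha\ell^2\le c_0/(nh^2)$,*

$$\mathbb E\|\mathcal X(t)-\mathcal X_*\|_F^2\le\frac{C_1n_1n^2}{\alpha\sigma^2}\Big(1-\frac{c_1\alpha\sigma^2}{n}\Big)^t\|\mathcal X_*\|_F^2,\tag{6}$$

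*and $\mathcal X(t)\to\mathcal X_*$ almost surely.*

*(b) Otherwise, there is an integer $d$ with the following property. For every $\alpha>0$ there is a system with $\mathcal A\in\mathbb R^{(nd+1)\times d\times n}$, $n_3=1$ and $\ell\le1$ such that*

$$\liminf_{t\to\infty}\frac1t\log\|\mathcal X(t)-\mathcal X_*\|_F>0\quad\text{almost surely.}$$

*Proof.* See Appendices C and D. ∎

Part (a) allows periodic and nonreversible chains, as well as singular or strongly correlated slices. Gradient descent reads all $n$ slices to reduce its slowest error component by the factor $1-\alpha\sigma^2$. Thus, at equal learning rates, (6) gives the same number of slice reads up to a constant and a logarithmic factor.

The intuition is as follows. Slice $j$ stores a copy of the iterate, and this copy is used until $j$ is read again. The copy depends on the slices read before that visit, while its effect depends on the slices read afterwards. For a Markov chain, these two sequences are independent given the visit. Otherwise their correlation can produce a systematic force. In our examples this force has a lower order in a small parameter than the restoring force of the gradient, and so it dominates.

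The tensors in part (b) necessarily violate (2). There is therefore no conflict with the remark in [1] on sampling without replacement.

**Corollary 2.** *The following schedules are safe:*

- *uniform sampling with replacement;*
- *the cyclic order, and its lazy version that advances with a fixed probability in $(0,1)$;*
- *every irreducible random walk with a symmetric transition matrix.*

*The following schedules are not safe:*

- *random reshuffling;*
- *the repeated sweep $1,\dots,n,n,\dots,1$;*
- *the cyclic order with each slice used exactly $r\ge2$ times in a row;*
- *independent sampling from a fixed nonuniform distribution of full support.*

*Proof.* The first group consists of doubly stochastic chains. In each of the next three schedules, slice $1$ can be read twice in succession, but its runs have bounded length. This is impossible for a Markov chain. The last schedule is Markov but not doubly stochastic. ∎

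For example, reusing a loaded slice is a natural way to save communication. Using it exactly twice is unsafe, whereas using it a geometric number of times with mean two is safe.

For sampling with replacement we can determine the admissible learning rates exactly.

**Theorem 3 (Sampling with replacement).** *Let the $i_t$ be independent and uniform. If $\alpha\ell^2<2/n$, then $\mathcal X(t)\to\mathcal X_*$ almost surely and in mean square. There is a $2\times2\times n$ system with $\ell=1$ for which mean-square convergence fails for every $\alpha\ge2/n$.*

*Proof.* See Appendix B. ∎

This settles the uniform case of the question left open in [1]. Over the same class $\ell\le1$, gradient descent needs $\alpha\le2/n^2$, because $\|\operatorname{bcirc}(\mathcal A)\|$ can approach $n$. Random FSD therefore tolerates a worst-case learning rate $n$ times larger.

## 5. An Explicit Example

For reshuffling, the instability can be computed on a single tube.

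**Proposition 4.** *Let $n\ge3$, let $\mathcal A\in\mathbb R^{1\times1\times n}$ have entries*

$$\big(1,\,-\tfrac12,\,-\tfrac12+\varepsilon,\,0,\dots,0\big),$$

*and let all entries of $\mathcal X_*\in\mathbb R^{1\times1\times n}$ equal $-1$. For sufficiently small $\alpha,\varepsilon>0$, we have $\ell=1$ and $\sigma=\varepsilon$. Under random reshuffling, almost surely every limit point of $\frac nt\log\|\mathcal X(t)-\mathcal X_*\|_F$ equals*

$$\alpha\varepsilon\Big(\frac\alpha{16}-\varepsilon+O(\alpha^2+\alpha\varepsilon)\Big),$$

*where the implied constant depends only on $n$.*

*Proof.* See Appendix E. ∎

Take $\alpha=\vartheta\sigma$ with $\vartheta$ fixed and $\sigma$ small. Reshuffling then converges if $\vartheta<16$ and diverges if $\vartheta>16$. On the same systems, sampling with replacement converges for every $\alpha<2/n$.

## 6. Conclusion and Future Works

Among stationary ergodic orders, FSD admits a learning rate independent of conditioning exactly for doubly stochastic Markov chains. In particular, replacing independent sampling by reshuffling can turn a convergent solver into a divergent one.

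The range in Theorem 1(a) is not sharp in $n$. For independent sampling it has order $n^{-3}$, whereas Theorem 3 gives $2/n$. It would be interesting to know whether any chain has a larger mean-square threshold than $2/n$. Orders that depend on the tensor or on the iterates, such as leverage score or greedy sampling, lie outside our classification. So do inconsistent systems.

## Appendix A. Notation Conventions

| Object | Notation |
|---|---|
| Slice read at time $t$ | $i_t$ |
| History of the schedule, generated by $i_u$ for $u\le t$ | $\mathcal H_t$ |
| Last visit to $j$ at or before time $t$ | $\tau_j(t)$ |
| Scaled slice operators and their sum | $F_i$, $F$ |
| Error, stored copies, stored sum | $x_t$, $y_{j,t}$, $s_t$ |
| Indicator of an event | $1\{\cdot\}$ |

Symbols introduced within an appendix are local to it.

## Appendix B. Proof of Theorem 3: Sampling with Replacement

For the recursion (4), define

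$$\Lambda_t=\|x_t\|^2+\sum_j\|F_jy_{j,t}\|^2+\Big(1-\frac2n\Big)\|s_t\|^2\ge0.$$

Write $i=i_t$, $u=F_iy_{i,t}$ and $u'=F_ix_t$. Then

$$\|x_{t+1}\|^2-\|x_t\|^2=-2\langle u',s_{t+1}\rangle+\|F_i^*s_{t+1}\|^2.$$

Since $s_{t+1}-u'=s_t-u$, we also have

$$\|u'\|^2+\|s_{t+1}\|^2-2\langle u',s_{t+1}\rangle=\|u\|^2+\|s_t\|^2-2\langle u,s_t\rangle.$$

Combining these identities with $\mathbb E[u\mid\mathcal H_{t-1}]=s_t/n$ gives

$$\mathbb E\Lambda_{t+1}-\mathbb E\Lambda_t=\mathbb E\|F_{i_t}^*s_{t+1}\|^2-\frac2n\,\mathbb E\|s_{t+1}\|^2.\tag{7}$$

If $\alpha\ell^2<2/n$, then summing (7) shows that $\sum_t\mathbb E\|s_t\|^2<\infty$. Moreover,

$$Fx_t=n\,\mathbb E[s_{t+1}\mid\mathcal H_{t-1}]-(n-1)s_t.$$

Since $F$ is injective, $\sum_t\mathbb E\|x_t\|^2<\infty$. This gives both modes of convergence.

For sharpness, let $A_1$ be the planar rotation by $\pi/2$, let $A_2=\dots=A_n=I$, and take $\mathcal X_*\neq0$ with $n_3=1$. Diagonalizing $\Pi$ reduces $\operatorname{bcirc}(\mathcal A)$ to blocks $A_1+(n-1)I$ and $A_1-I$, so the solution is unique. All slices are orthogonal matrices. Hence the right side of (7) is $(\alpha-2/n)\mathbb E\|s_{t+1}\|^2$, and $\alpha\ge2/n$ implies $\mathbb E\Lambda_t\ge\Lambda_0>0$.

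On the other hand,

$$\mathbb E\|y_{j,t+1}\|^2=\Big(1-\frac1n\Big)\mathbb E\|y_{j,t}\|^2+\frac1n\mathbb E\|x_t\|^2.$$

Thus $\mathbb E\|x_t\|^2\to0$ would force $\mathbb E\Lambda_t\to0$, a contradiction. ∎

## Appendix C. Proof of Theorem 1(a)

We insert two preconditioners into (4). Lemma 5 proves convergence when a certain matrix is Hermitian. Lemma 6 transfers this estimate from a dual recursion, which has a different Hermitian condition. Neither condition need hold for FSD itself. Lemma 7 therefore places FSD inside a holomorphic family in which one of the two conditions holds at each boundary point. The maximum principle finishes the proof.

**Setting.** Let $F_1,\dots,F_n\in\mathbb C^{p\times q}$ satisfy $\|F_i\|\le\delta$. Assume $F=\sum_iF_i\ne0$, and let $\varsigma$ be its smallest *nonzero* singular value. Put $\eta=h\delta$ and assume

$$n\eta^2\le c_0,$$

where $c_0$ is a sufficiently small absolute constant. All implied constants in this appendix are absolute. The mean return time to each state is $n$, so $n\le h$ and $\|F\|\le n\delta\le\eta$.

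For $\theta\in\{0,1\}$, $U\in\mathbb C^{q\times q}$ and $W\in\mathbb C^{p\times p}$, consider

$$x_{t+1}=x_t-UF_{i_t}^*Ws_{t+1-\theta},\qquad y_{i_t,t+1}=x_{t+\theta},\qquad s_t=\sum_jF_jy_{j,t}.\tag{8}$$

The other copies are unchanged, and $y_{j,0}=x_0$ is deterministic. The copy is refreshed before the step if $\theta=0$ and after it if $\theta=1$. In both cases the variables at time $t+1$ are $\mathcal H_t$-measurable. FSD is the case $\theta=0$, $U=I$, $W=I$.

Let $V_i$ be the expected sum of $F_{i_t}^*-F^*/n$ over the times $t\ge0$ before the first visit to state $1$, given $i_0=i$. In particular $V_1=0$. Then $\|V_i\|\le2\eta$ and

$$V_i-\sum_jP_{ij}V_j=F_i^*-\frac1nF^*.\tag{9}$$

For $i\ne1$, this follows by conditioning on the first step. Both sides sum to zero over $i$ because $P$ is doubly stochastic, so (9) also holds for $i=1$.

**Lemma 5.** *Suppose that $\|U-I\|\le1/4$, that $\|W-I\|\le1/4$, and that*

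$$M=U^{-1}+\sum_j(V_j-\theta F_j^*)WF_j$$

*is Hermitian. Then (8) satisfies $\mathbb E\|Fx_T\|^2\le b_T\|x_0\|^2$ for all $T\ge0$, where $b_T=C_1n(1-c_1\varsigma^2/n)^T$.*

*Proof.* We have $\|M-I\|\le1/3+O(\eta^2)\le1/2$. Put

$$e_{j,t}=x_t-y_{j,t},\qquad\rho_t^2=\|s_t\|^2+\frac1n\sum_j\|e_{j,t}\|^2.$$

Fix $t$ and write $i=i_t$, $\Delta x=x_{t+1}-x_t$ and $\Delta s=s_{t+1}-s_t$. By definition,

$$\Delta s=F_i(e_{i,t}+\theta\Delta x),\qquad Fx_t=s_t+\sum_jF_je_{j,t}.$$

Also $e_{j,t+1}=e_{j,t}+\Delta x$ for $j\ne i$, and $e_{i,t+1}=(1-\theta)\Delta x$. Since $\sum_j\|e_{j,t}\|\le n\rho_t$, for either value of $\theta$ we obtain

$$\Delta x=O(\delta\rho_t),\quad\Delta s=O(\eta\rho_t),\quad Fx_t=s_t+O(\eta\rho_t),\quad\rho_{t+1}=O(\rho_t).\tag{10}$$

*Step 1: a corrected iterate.* Define

$$m_t=U^{-1}x_t+\sum_j(V_j-\theta F_j^*)WF_jy_{j,t}-V_{i_t}Ws_t.$$

The first two terms have increments

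$$-F_i^*Ws_{t+1}+\theta F_i^*W\Delta s\qquad\text{and}\qquad(V_i-\theta F_i^*)W\Delta s.$$

By the Markov property and (9), the increment of the last term, including its sign, has conditional mean

$$-V_iW\Delta s+\Big(F_i^*-\frac1nF^*\Big)Ws_{t+1}.$$

Adding the three expressions gives the exact identity

$$\mathbb E[m_{t+1}-m_t\mid\mathcal H_t]=-\frac1nF^*Ws_{t+1}.\tag{11}$$

Substituting $y_{j,t}=x_t-e_{j,t}$ shows that $m_t=Mx_t+O(\eta\rho_t)$. By (10), it follows that $m_{t+1}-m_t=O(\eta\rho_t)$ and $FM^{-1}m_t=s_t+O(\eta\rho_t)$.

Put $\Phi_t=\langle m_t,M^{-1}m_t\rangle\ge0$. Since $M$ is Hermitian, (11) gives

$$\begin{aligned}\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal H_t]&=-\frac2n\operatorname{Re}\langle FM^{-1}m_t,Ws_{t+1}\rangle+O(\eta^2\rho_t^2)\\&\le-\frac1n\|s_t\|^2+O\Big(\frac\eta n+\eta^2\Big)\rho_t^2.\end{aligned}\tag{12}$$

*Step 2: the stored copies.* Let $h_j(i)=1+\mathbb E[\min\{t\ge0:i_t=j\}\mid i_0=i]\le h$. Then $h_i(i)=1$, and $\sum_kP_{ik}h_j(k)=h_j(i)-1$ for $j\ne i$. Put

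$$\Psi_t=\frac1{n^2}\sum_jh_j(i_t)\|e_{j,t}\|^2.$$

For every $j$,

$$\|e_{j,t+1}\|^2\le1\{j\ne i\}\|e_{j,t}\|^2+2\|e_{j,t}\|\|\Delta x\|+\|\Delta x\|^2.$$

Therefore

$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal H_t]\le-\frac1{n^2}\sum_j\|e_{j,t}\|^2+O\Big(\frac\eta n\Big)\rho_t^2.\tag{13}$$

For small $c_0$, the sum of the bounds (12) and (13) is at most $-\rho_t^2/(2n)$. Hence

$$\Sigma_T:=\sum_{t\ge T}\mathbb E\rho_t^2\le2n\,\mathbb E(\Phi_T+\Psi_T).\tag{14}$$

In particular, $\Sigma_0=O(n)\|x_0\|^2$.

*Step 3: the rate.* Fix $T$. For $t\ge T$, subtract from $x_t$ and from all $y_{j,t}$ the orthogonal projection of $x_T$ onto $\ker F$. The new variables are adapted, satisfy (8), and have the same $\rho_t$. Inequalities (12) and (13) did not use the initial condition, so (14) holds for the new variables.

Now $\|x_T\|\le\|Fx_T\|/\varsigma=O(\rho_T/\varsigma)$. Also $\varsigma\le1$, and $\Psi_T\le(h/n)\rho_T^2\le\rho_T^2/\varsigma^2$ because $h\varsigma^2/n\le\eta^2$. Thus

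$$\Sigma_T\le O(n/\varsigma^2)\,\mathbb E\rho_T^2=O(n/\varsigma^2)(\Sigma_T-\Sigma_{T+1}).$$

It follows that $\Sigma_T\le(1-c_1\varsigma^2/n)^T\Sigma_0$. Finally, $\mathbb E\|Fx_T\|^2=O(\Sigma_T)$ by (10). ∎

Call (8) with $\theta=0$ the *primal* recursion. The *dual* recursion is (8) with $\theta=1$ and with $(F_i,U,W)$ replaced by $(F_i^*,W^*,U^*)$. We mark its variables with primes.

**Lemma 6.** *Fix a word $i_0,\dots,i_{T-1}$. Let $G_T$ be the matrix of $x_0\mapsto x_T$ for the primal recursion. Let $G'_T$ be the corresponding matrix for the dual recursion reading the reversed word. Then $(FG_T)^*=F^*G'_T$.*

*Proof.* With $e_j=x-y_j$, pair a primal state with a dual state by

$$\langle x',s\rangle+\sum_j\langle y_j',F_je_j\rangle.$$

A primal step with index $i$ gives $s^+=s+F_ie_i$ and $e_j^+=1\{j\ne i\}e_j-UF_i^*Ws^+$. After this step, the pairing equals

$$\langle x'-W^*F_iU^*s',\ s+F_ie_i\rangle+\sum_{j\ne i}\langle y_j',F_je_j\rangle.$$

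The same value results if we leave the primal state alone and make a dual step with index $i$. We may therefore move all $T$ steps to the dual side, in reverse order.

The pairing equals $\langle x',Fx\rangle$ whenever all $y_j'=x'$ or all $y_j=x$. Hence $\langle x'_0,Fx_T\rangle=\langle x'_T,Fx_0\rangle$ for all $x_0$ and $x_0'$. ∎

The time reversal of the schedule is a stationary chain with matrix $P^T$. Let $V'_j$ be defined like $V_j$, using $P^T$ and the dual data. Introduce the complex-linear maps

$$K(W)=\sum_jV_jWF_j,\qquad K'(U)=\sum_jF_jU(V_j'-F_j)^*.$$

Both have norm at most $3\eta^2$. The matrix $M$ of Lemma 5 is $U^{-1}+K(W)$ for the primal recursion. For the dual recursion it is the adjoint of $W^{-1}+K'(U)$.

**Lemma 7.** *Let $\Omega=\{\zeta\in\mathbb C:|\zeta|<2,\ \operatorname{Re}\zeta>0\}$. There are matrix functions $U(\zeta)$ and $W(\zeta)$, holomorphic on $\Omega$, continuous on $\overline\Omega$ and within $1/4$ of the identity, such that:*

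1. *$U(1)=I$ and $W(1)=I$;*
2. *$U^{-1}+K(W)$ is Hermitian when $\operatorname{Re}\zeta=0$;*
3. *$W^{-1}+K'(U)$ is Hermitian when $|\zeta|=2$.*

*Proof.* Split $K(I)=K_++K_-$ and $K'(I)=K'_++K'_-$ into Hermitian and skew-Hermitian parts. Let $\psi(\zeta)=3(2-\zeta)/(2+\zeta)$. Then $\psi(1)=1$, $|\psi|\le3$ on $\overline\Omega$, and $\psi$ is purely imaginary on the arc $|\zeta|=2$. Set

$$N(\zeta)=I+K_++\zeta K_-,\qquad N'(\zeta)=I+K'_++\psi(\zeta)K'_-.$$

Both matrices are $I+O(\eta^2)$. The first is Hermitian on the straight part of $\partial\Omega$, and the second is Hermitian on the arc.

For small $c_0$, the map

$$(U,W)\mapsto\Big(\big(N(\zeta)-K(W)\big)^{-1},\ \big(N'(\zeta)-K'(U)\big)^{-1}\Big)$$

sends the set $\max(\|U-I\|,\|W-I\|)\le1/4$ into itself, with Lipschitz constant $O(\eta^2)\le1/2$. Its iterates from $(I,I)$ are holomorphic in $\zeta$, continuous up to the boundary, and uniformly convergent on $\overline\Omega$. The limit satisfies $U^{-1}+K(W)=N$ and $W^{-1}+K'(U)=N'$. At $\zeta=1$, the fixed point is $(I,I)$. ∎

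*Proof of Theorem 1(a).* Take the matrices $F_i$ of Section 3.2. Then $\delta^2=\alpha\ell^2$, $\varsigma^2=\alpha\sigma^2$ and $p=n_1n\ge q=n_2n$. With the preconditioners of Lemma 7, define

$$f(\zeta)=\mathbb E\|FG_T(\zeta)\|_F^2.$$

This is a finite nonnegative combination of squared moduli of holomorphic functions. It is therefore subharmonic on $\Omega$, and it is continuous on $\overline\Omega$.

On the straight part of the boundary, apply Lemma 5 to each column of $G_T$. This gives $f\le qb_T$. On the arc, Lemma 6 gives $f=\mathbb E\|F^*G'_T\|_F^2$. Since $F$ and $F^*$ have the same nonzero singular values, Lemma 5 for the dual recursion gives $f\le pb_T$.

By the maximum principle, $f(1)\le pb_T$. The recursion at $\zeta=1$ is FSD, so

$$\mathbb E\|\mathcal X(T)-\mathcal X_*\|_F^2\le\varsigma^{-2}f(1)\|\mathcal X_*\|_F^2.$$

This proves (6). The bound is summable in $T$, which gives almost sure convergence. ∎

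## Appendix D. Proof of Theorem 1(b)

Lemma 8 extracts a nonzero correlation from any schedule that is not a doubly stochastic chain. Lemma 9 builds an averaging process that detects this correlation, and Lemma 10 converts it into a linear drift. A small perturbation then turns the drift into exponential growth.

We use Birkhoff's ergodic theorem and one further standard fact [20, Chapter 2]. For an ergodic probability-preserving map, the first-return map to a set of positive probability preserves the conditional measure and is ergodic.

For a word $w=(w_1,\dots,w_m)$ with $m\ge0$, put

$$\chi_w(t)=1\{i_{t-1}=w_1,\dots,i_{t-m}=w_m\}.$$

**Lemma 8.** *Suppose that for all $a\ne b$ and all words $w$,*

$$\mathbb E\big[(1\{i_0=a\}-1\{i_0=b\})\,\chi_w(\tau_a(0))\big]=0.\tag{15}$$

*Then the schedule is a Markov chain with a doubly stochastic transition matrix.*

*Proof.* The empty word shows that $i_0$ is uniform. It remains to prove the Markov property.

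Let $T=\min\{t\ge1:i_t=i_0\}$, and let $N_b$ count the visits to $b$ during $[0,T)$. For $b\ne a$, split according to the value of $\tau_a(0)$ and use stationarity. This gives

$$\mathbb E[1\{i_0=b\}\chi_w(\tau_a(0))]=\mathbb E[1\{i_0=a\}\chi_w(0)N_b].$$

By (15), both sides equal $\mathbb E[1\{i_0=a\}\chi_w(0)]$. Cylinder events generate $\mathcal H_0$, and $N_b=1$ on $\{i_0=b\}$. Hence

$$\mathbb E[N_b\mid\mathcal H_0]=1\qquad\text{for every }b\in[n].\tag{16}$$

Fix $b\ne1$. Let $Z_t\in[0,\infty]$ be the conditional expectation, given $\mathcal H_t$, of

$$\#\{u\ge t:\ i_u=b\text{ and none of }i_t,\dots,i_u\text{ equals }1\}.$$

Then

$$\mathbb E[Z_{t+1}\mid\mathcal H_t]+1\{i_t=b\}=Z_t+1\{i_t=1\}.\tag{17}$$

On $\{i_t\ne1\}$ this follows from the definition. On $\{i_t=1\}$ we have $Z_t=0$, and it follows from (16). Iterating (17) gives $\mathbb E[Z_01\{i_{-r}=1\}]\le r$ for every $r$. State $1$ almost surely occurs in the past, so $Z_0$ is almost surely finite.

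On each event where $Z_0$ is at most a given constant, (17) makes

$$Z_t+\sum_{0\le u<t}\big(1\{i_u=b\}-1\{i_u=1\}\big)$$

a martingale. Stop it at $\min(T,r)$ and let $r\to\infty$. Apply Fatou's lemma to $Z$ and monotone convergence to the two counts. By (16), the counts cancel in conditional expectation, so

$$\mathbb E[Z_T\mid\mathcal H_0]\le Z_0.$$

Now condition on $i_0=j$. The variable $Z_T$ is $Z_0$ composed with the first-return map, so the two have the same law. For $\varphi(z)=1-e^{-z}$, we have

$$\mathbb E\varphi(Z_T)\le\mathbb E\varphi(\mathbb E[Z_T\mid\mathcal H_0])\le\mathbb E\varphi(Z_0),$$

and equality must hold throughout. Since $\varphi$ is strictly concave and strictly increasing, $Z_T=Z_0$ almost surely. Ergodicity of the first-return map shows that $Z_0$ is constant on $\{i_0=j\}$. Thus $Z_t=z_b(i_t)$ for some function $z_b$ on $[n]$.

Equation (17) now reads

$$\mathbb E[z_b(i_1)\mid\mathcal H_0]-z_b(i_0)=1\{i_0=1\}-1\{i_0=b\}.$$

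The right sides are linearly independent for $b=2,\dots,n$, while the left side would vanish for a constant function. So $1,z_2,\dots,z_n$ form a basis of the functions on $[n]$. Consequently $\mathbb E[f(i_1)\mid\mathcal H_0]$ is a function of $i_0$ for every $f$. This is the Markov property. ∎

From now on, fix $a\neq b$ and a word $w$ of length $m$ that violate (15). Put

$$d=m+2,\qquad\xi(i)=1\{i=a\}-1\{i=b\},\qquad\gamma=\min(\alpha,1)/4.$$

Call symmetric $d\times d$ matrices $L_1,\dots,L_n$ *admissible* if each has strictly negative off-diagonal entries, $L_i\mathbf 1=0$ and $\|L_i\|<\gamma$. These are Laplacians of weighted complete graphs. Hence the restrictions $D_i$ of $I-L_i$ to $\mathbf 1^\perp$ satisfy $\|D_i\|\le1-\lambda$ for some $\lambda\in(0,\gamma)$.

For $g\in\mathbf 1^\perp$, define the bounded stationary sequence

$$\phi_t=g+\sum_{r\ge1}D_{i_{t-1}}\cdots D_{i_{t-r}}g\in\mathbf 1^\perp.\tag{18}$$

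It satisfies $\phi_{t+1}=D_{i_t}\phi_t+g$.

**Lemma 9.** *There are admissible $L_1,\dots,L_n$, a vector $g\in\mathbf 1^\perp$ and coordinates $k,k'$ such that*

$$\Theta:=\mathbb E\big[\xi(i_0)\big(\phi_{\tau_a(0)}[k]-\phi_{\tau_b(0)}[k']\big)\big]<0.$$

*Proof.* Choose an orthonormal basis $f_0,\dots,f_m$ of $\mathbf 1^\perp$, and take $g=f_m$. The quantity

$$Q(D_1,\dots,D_n)=\mathbb E\big[\xi(i_0)\langle f_0,\phi_{\tau_a(0)}\rangle\big]$$

is real analytic on the convex set of tuples of symmetric strict contractions of $\mathbf 1^\perp$. Indeed, (18) converges locally uniformly even for complex strict contractions.

Define

$$J_i=\sum_{r:\,w_r=i}(f_{r-1}f_r^T+f_rf_{r-1}^T).$$

There is only one nearest-neighbor walk of length $m$ from $m$ to $0$. Therefore

$$\langle f_0,J_{i_{t-1}}\cdots J_{i_{t-m}}f_m\rangle=\chi_w(t).$$

The coefficient of $z^m$ in $Q(zJ_1,\dots,zJ_n)$ is thus the left side of (15), which is nonzero. So $Q$ does not vanish identically.

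Admissible tuples give a nonempty open subset of the domain of $Q$. Hence $Q\ne0$ at one of them, and for this tuple $\mathbb E[\xi(i_0)\phi_{\tau_a(0)}[k]]\ne0$ for some $k$. Since $\phi_t\perp\mathbf 1$, this number is the average of $\Theta$ over $k'$. Thus $\Theta\ne0$ for some $k'$. Replace $g$ by $-g$ if necessary. ∎

Fix these data. With $\mathbf e_k$ denoting a standard basis vector, put $v_a=\mathbf e_k$, $v_b=-\mathbf e_{k'}$ and $v_i=0$ otherwise. Note that $\mathbf 1^Tv_i=\xi(i)$. For $\beta>0$, set $z_t=0\in\mathbb R^d$ for $t\le0$, and for $t\ge0$ let

$$z_{t+1}=(I-L_{i_t})z_t+g-\beta r_tv_{i_t},\qquad r_t=z_{\tau_a(t)}[k]-z_{\tau_b(t)}[k'].\tag{19}$$

**Lemma 10.** *There are $\beta\in(0,\gamma)$ and $\nu>0$ such that, almost surely, $\liminf_{t\to\infty}z_t[j]/t\ge\nu$ for every coordinate $j$.*

*Proof.* Write $z_t=\bar z_t\mathbf 1+z_t^\perp$ with $z_t^\perp\perp\mathbf 1$. Split $r_t=\Delta_t+p_t$, where

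$$\Delta_t=\bar z_{\tau_a(t)}-\bar z_{\tau_b(t)},\qquad p_t=z^\perp_{\tau_a(t)}[k]-z^\perp_{\tau_b(t)}[k'].$$

Then (19) becomes

$$\bar z_{t+1}=\bar z_t-\frac\beta d\xi(i_t)r_t,\qquad z_{t+1}^\perp=D_{i_t}z_t^\perp+g-\beta r_tv_{i_t}^\perp.\tag{20}$$

Call a time $t\ge0$ *marked* if $i_t\in\{a,b\}$. The sequence $\Delta_t$ vanishes up to and including the first marked time, and it changes only at marked times. For consecutive marked times $t<t'$, (20) gives

$$\Delta_{t'}=\begin{cases}\Delta_t-\frac\beta d(\Delta_t+p_t)&\text{if }i_{t'}=i_t,\\[2pt]\frac\beta d(\Delta_t+p_t)&\text{if }i_{t'}\ne i_t.\end{cases}\tag{21}$$

Let $R=2\|g\|/\lambda$ and $\beta\le\lambda/8$. We claim that for all $t\ge0$,

$$\|z_t^\perp\|\le R,\qquad|p_t|\le2R,\qquad|\Delta_t|\le2R.$$

This follows by induction. The first bound up to time $t$ implies the second, and then (21) gives the third. Hence $|r_t|\le4R$, and (20) gives

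$$\|z_{t+1}^\perp\|\le(1-\lambda)R+\lambda R/2+4\beta R\le R.$$

Using $|r_t|\le4R$ in (20) once more, we obtain

$$\limsup_{t\to\infty}\|z_t^\perp-\phi_t\|\le\frac{4\beta R}\lambda,\qquad|\Delta_t|\le\min\big(2R,\ 4\beta R|\tau_a(t)-\tau_b(t)|\big).$$

Both $\tau_a(t)$ and $\tau_b(t)$ tend to infinity. Birkhoff's theorem therefore gives, almost surely,

$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t=0}^{T-1}\xi(i_t)r_t-\Theta\Big|\le\frac{8\beta R}\lambda+\mathbb E\min\big(2R,\ 4\beta R|\tau_a(0)-\tau_b(0)|\big).$$

By dominated convergence, the right side tends to zero as $\beta\to0$. Choose $\beta$ so that it is at most $|\Theta|/2$. Then (20) gives $\liminf\bar z_t/t\ge\nu:=\beta|\Theta|/(2d)$. The lemma follows because $z_t^\perp$ is bounded. ∎

*Proof of Theorem 1(b).* Keep all of the above data fixed. For small $\varepsilon>0$, put

$$H_i=L_i-\varepsilon\operatorname{diag}(g)+\varepsilon^{3/2}I.$$

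Since $\mathbf 1^Tg=0$, every unit vector $x$ satisfies

$$x^TH_ix\ge\lambda\|x^\perp\|^2-3\varepsilon\|g\|\|x^\perp\|+\varepsilon^{3/2}\ge\varepsilon^{3/2}-O(\varepsilon^2).$$

So for small $\varepsilon$, each $H_i$ is positive definite and $\|H_i\|\le2\gamma$.

*The system.* Divide $nd+1$ rows into $n$ blocks of size $d$ and one final row. Let $\sqrt\alpha A_i$ have $H_i^{1/2}$ in block $i$, zeros in the other blocks, and $\sqrt\beta\,v_i^T$ in the final row. Then

$$\alpha A_i^TA_j=1\{i=j\}H_i+\beta v_iv_j^T.$$

In particular $\alpha\ell^2\le3\gamma\le\alpha$, so $\ell\le1$. If $\mathcal A*\mathcal X=0$, the first block shows that $H_1^{1/2}$ annihilates every frontal slice of $\mathcal X$. Hence solutions are unique.

Let every frontal slice of $\mathcal X_*$ be $-\mathbf 1$, and put $\mathcal B=\mathcal A*\mathcal X_*$. By (5), the common error slice satisfies $x_t=\mathbf 1$ for $t\le0$ and

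$$x_{t+1}=(I-H_{i_t})x_t-\beta v_{i_t}\big(x_{\tau_a(t)}[k]-x_{\tau_b(t)}[k']\big).\tag{22}$$

*Nonnegative form.* Define linear maps on $\mathbb R^d\times\mathbb R\times\mathbb R$ by

$$\begin{aligned}S_a(x,u,u')&=\big((I-L_a)x-\beta(x[k]-u')\mathbf e_k,\ x[k],\ u'\big),\\S_b(x,u,u')&=\big((I-L_b)x-\beta(x[k']-u)\mathbf e_{k'},\ u,\ x[k']\big),\\S_i(x,u,u')&=\big((I-L_i)x,\ u,\ u'\big)\qquad(i\ne a,b).\end{aligned}$$

Their matrices are nonnegative with row sums $1$. Their first $d$ diagonal entries are at least $1-2\gamma\ge1/2$.

Put $\hat x_t=(x_t,\,x_{\tau_a(t-1)}[k],\,x_{\tau_b(t-1)}[k'])$, define $\hat z_t$ in the same way, and let $\hat g=(g,0,0)$. Then (19) and (22) read

$$\hat z_{t+1}=S_{i_t}\hat z_t+\hat g,\qquad\hat x_{t+1}=S^\varepsilon_{i_t}\hat x_t,\qquad\hat z_0=0,\quad\hat x_0=\mathbf 1.$$

Here $S_i^\varepsilon$ is obtained from $S_i$ by adding $\varepsilon g[j]-\varepsilon^{3/2}$ to the $j$th diagonal entry for each $j\le d$. For small $\varepsilon$ it is nonnegative, and every positive entry of $S=S_i$ satisfies

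$$S^\varepsilon_{jj'}\ge S_{jj'}\exp\Big(\varepsilon\,\frac{1\{j=j'\}\hat g[j]}{S_{jj'}}-3\varepsilon^{3/2}\Big).\tag{23}$$

This is trivial for the unchanged entries. For the others, it follows from $S_{jj}\ge1/2$ and $\log(1+u)=u+O(u^2)$.

*Growth.* We claim that for all $t\ge0$ and all $j$,

$$\hat x_t[j]\ge\exp\big(\varepsilon\hat z_t[j]-3\varepsilon^{3/2}t\big).$$

This holds at $t=0$. If it holds at time $t$, apply (23) with $S=S_{i_t}$ and then Jensen's inequality with the weights $S_{jj'}$. The result is

$$\hat x_{t+1}[j]\ge\exp\big(\varepsilon\hat g[j]+\varepsilon(S\hat z_t)[j]-3\varepsilon^{3/2}(t+1)\big),$$

which is the claim at time $t+1$. By Lemma 10, almost surely,

$$\liminf_{t\to\infty}\frac1t\log\|x_t\|\ge\varepsilon\nu-3\varepsilon^{3/2}.$$

The right side is positive for small $\varepsilon$. ∎

## Appendix E. Proof of Proposition 4: Random Reshuffling

The singular values of $\operatorname{bcirc}(\mathcal A)$ are $|(1-\omega)(1+\omega/2)+\varepsilon\omega^2|$, where $\omega^n=1$. Only $\omega=1$ gives a value tending to zero with $\varepsilon$. Hence $\sigma=\varepsilon$ for small $\varepsilon$.

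Write $a_i^\varepsilon$ for the entries of $\mathcal A$ and $a_i$ for their values at $\varepsilon=0$. Thus $\sum_ia_i^\varepsilon=\varepsilon$ and $\sum_ia_i=0$. Start the algorithm at the beginning of an epoch. By (5), we have $x_0=1$ and $x_{t+1}=x_t-\alpha a_{i_t}^\varepsilon r_t$, where

$$r_t=\sum_ja_j^\varepsilon x_{\tau_j(t)}=\varepsilon x_t+\alpha\sum_ja_j^\varepsilon\sum_{u=\max(\tau_j(t),0)}^{t-1}a_{i_u}^\varepsilon r_u.\tag{24}$$

Each inner sum has fewer than $2n$ terms.

Suppose that $x_u>0$ and $|r_u|\le2\varepsilon x_u$ for $0\le u<t$. Then $x_t>0$, and $x_u=x_t(1+O(\alpha\varepsilon))$ for all times $u$ appearing in (24). Hence $r_t=\varepsilon x_t(1+O(\alpha))$, which closes the induction for small $\alpha$.

Put $\Gamma_t=\sum_{0\le u<t}a_{i_u}$, which vanishes at the start of each epoch. Substituting the last estimate into (24) and using $\sum_ja_j=0$ gives, for $t\ge n$,

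$$r_t=\varepsilon x_t\Big(1-\alpha\sum_ja_j\Gamma_{\tau_j(t)}+O(\alpha^2+\alpha\varepsilon)\Big).$$

Over each epoch after the first, $\log x_t$ therefore changes by

$$\alpha\varepsilon\big(-\varepsilon+\alpha Q+O(\alpha^2+\alpha\varepsilon)\big),\qquad Q=\sum_{t\text{ in the epoch}}a_{i_t}\sum_ja_j\Gamma_{\tau_j(t)}.$$

It remains to average $Q$. Let $\prec$ be the order in the current epoch, and let $p_3=\sum_ia_i^3=3/4$. Since $\sum_ia_i=0$,

$$\sum_{k<j<i}a_ka_ja_i=\frac{p_3}3,\qquad\sum_{k\ne j}a_ka_j^2=-p_3.$$

The copies refreshed in the current epoch contribute $\sum_{k\prec j\preceq i}a_ka_ja_i$ to $Q$. This has mean $p_3/3-p_3/2=-p_3/6$.

If $j\succ i$, then the value of $\Gamma_{\tau_j}$ used at slice $i$ comes from the preceding epoch. It is independent of $\prec$ and has mean $\frac12\sum_{k\ne j}a_k=-a_j/2$. These terms have total mean

$$\frac12\sum_{i\ne j}a_ia_j\Big(-\frac{a_j}2\Big)=\frac{p_3}4.$$

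Thus $\mathbb EQ=p_3/12=1/16$. Each $Q$ is a bounded function of two consecutive independent permutations, so the strong law of large numbers completes the proof. ∎
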